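\documentclass[11pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\PD}{\operatorname{PD}}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fs}{\mathfrak{s}}

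\numberwithin{equation}{section}

\title{Maximum Likelihood Degree One in Self-Adjoint Gaussian Group Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Kronecker covariance model is curved, yet for some small sample sizes its likelihood equations have a single complex solution and its maximum likelihood estimator is rational. We study this phenomenon in all Gaussian group models defined by a Zariski closed, self-adjoint group containing the scalars, at sample sizes for which the estimator exists uniquely almost surely. We prove that a nonlinear model of this kind can have maximum likelihood degree one at only one such sample size, the first at which its likelihood can be bounded. For irreducible models and at least two observations, the degree is one exactly for the castling transforms of linear models. For tensor normal models of any order, the classification also covers a single observation. The proofs rest on a structure theorem: in degree one, the determinant of the fitted covariance matrix is a polynomial in the data, it is real-rooted in the weight of an observation, and the determinants of the observed and expected information have a constant ratio.

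\smallskip
\noindent\textit{Keywords:} Castling transform; Gaussian group model; Kronecker covariance; maximum likelihood degree; tensor normal model.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Kronecker covariance matrices and group models}

Many covariance structures arise by applying a group of linear transformations to standard normal noise. Let $G\subseteq\GL(p,\R)$ be a Zariski closed group that is closed under transposition and contains the nonzero scalars. The centered normal distributions with concentration matrix in
\[
\M=\{g^\top g: g\in G\}\subseteq\PD(p)
\]
form a self-adjoint Gaussian group model \cite{AKRS}. In this article, \emph{group model} always means a model of this kind. The main example is the tensor normal model $\PD(m_1)\otimes\dots\otimes\PD(m_r)$, which for $r=2$ is the Kronecker covariance model. Other examples are its complex version, models of proportional covariance matrices, and models for several arrays that share Kronecker factors.

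A group model is \emph{irreducible} if its matrices have no common invariant subspace other than $0$ and $\R^p$. It is \emph{linear} if it is the intersection of $\PD(p)$ with a linear space. The linear group models are the Jordan algebra models of Jensen \cite{Jensen}. Their maximum likelihood estimator (MLE) is the orthogonal projection of the sample covariance matrix. The irreducible ones are the unstructured real, complex and quaternionic models, and the Lorentz models, which are spanned by the identity and a family of anticommuting symmetric involutions.

\subsection{Maximum likelihood estimation}

Group models are useful because the MLE can exist for sample sizes $n$ far below $p$. The thresholds for matrices and tensors are determined in \cite{DM,DMW}. For such sample sizes the sample covariance matrix is singular, and the number of solutions of the likelihood equations depends on $n$.

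\begin{definition}
A sample size $n$ is admissible for $\M$ if the MLE exists and is unique for almost all samples of size $n$. The maximum likelihood (ML) degree of $\M$ at $n$ is the number of complex solutions of the likelihood equations for a generic sample of size $n$.
\end{definition}

If the ML degree at an admissible sample size is one, then the MLE is a rational function of the data. Drton, Grosdos and McCormack \cite{DGM} introduced the sample-size specific ML degree for the Kronecker model. They showed that it equals one when $m_1=nm_2-1$ and $n\ge m_2$. Building on \cite{DKH}, they also obtained a rational MLE when $m_1=m_2+1$ and $n=2$, and they asked whether further cases exist. The general theory of Gaussian models of ML degree one \cite{AGKMS} and the classification for undirected graphical models \cite{ADMV} concern generic sample covariance matrices, so they do not apply to these examples.

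Our first result shows that, in every nonlinear group model, ML degree one is confined to the existence threshold.

\begin{theorem}\label{thm:threshold}
Let $\M$ be a group model that is not linear. If $\M$ has ML degree one at an admissible sample size $n$, then the likelihood is unbounded for every sample of size less than $n$. In particular, there is at most one such $n$.
\end{theorem}

To describe what happens at the threshold, let $\F$ be $\R$, $\CC$ or $\mathbb H$, and let $\PD(m,\F)$ be the cone of positive definite Hermitian matrices. Given a group model $\M'\subseteq\PD(l,\F)$, the maps $Y\mapsto K_1YK_2$ with $K_1\in\PD(m,\F)$ and $K_2\in\M'$ form a group model on $\F^{m\times l}$. For $0<m<nl$, the \emph{castling transform} \cite{SK} at sample size $n$ is
\begin{equation}\label{eq:castling}
\PD(m,\F)\otimes\M'\quad\longleftrightarrow\quad\PD(nl-m,\F)\otimes\M'.
\end{equation}
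Two pairs $(\M,n)$ are \emph{castling equivalent} if they are joined by a sequence of such transforms. Here we identify models that differ by an orthogonal change of coordinates, and we identify $(I_k\otimes\M,n)$ with $(\M,kn)$.

\begin{theorem}\label{thm:irreducible}
Let $\M$ be an irreducible group model and let $n\ge2$ be admissible. Then $\M$ has ML degree one at $n$ if and only if $(\M,n)$ is castling equivalent to a linear model.
\end{theorem}

\begin{theorem}\label{thm:tensor}
Let $n\ge1$ be admissible for the real tensor normal model of format $(m_1,\dots,m_r)$. The ML degree at $n$ is one if and only if the format can be reduced to a single factor by the moves
\[
m_i\;\longmapsto\; n\prod_{j\ne i}m_j-m_i>0
\]
and by deleting factors of size one.
\end{theorem}

For $n=2$, the formats $(2,3)$, $(2,3,11)$, $(2,3,11,131),\dots$ give ML degree one for arrays of every order. For $n=3$, the format $(13,5)$ has ML degree one and belongs to neither family in \cite{DGM}.

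All three theorems follow from properties shared by every group model of ML degree one, irreducible or not.

\begin{theorem}\label{thm:structure}
Suppose that a group model has ML degree one at an admissible sample size $n$. Let $\hat\Sigma=\hat K^{-1}$ be the MLE of the covariance matrix.
\begin{enumerate}
\item[(a)] The generalized variance $D=\det\hat\Sigma$ is a homogeneous polynomial of degree $2p$ in the sample $(Y_1,\dots,Y_n)$.
\item[(b)] For every real sample, either $D>0$ and the MLE exists uniquely, or $D=0$ and the likelihood is unbounded. The entries of $\hat K$ are polynomials divided by a power of $D$.
\item[(c)] For every real sample with $D>0$, the polynomial $w\mapsto D(Y_1,\dots,Y_{n-1},\sqrt w\,Y_n)$ has only real, nonpositive roots.
\item[(d)] The ratio of the determinants of the observed and the expected Fisher information at the MLE does not depend on the sample.
\end{enumerate}
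\end{theorem}

Section~\ref{sec:prelim} collects background. Section~\ref{sec:variance} proves parts (a)--(c) of Theorem~\ref{thm:structure}, and Section~\ref{sec:threshold} proves part (d) and Theorem~\ref{thm:threshold}. The two classifications are proved in Section~\ref{sec:classification}. They use castling and the index of a representation, as does the work on existence thresholds in \cite{DMW}.

\section{Preliminaries}\label{sec:prelim}

This section sets up the likelihood equations and shows that castling preserves their number of solutions.

\subsection{Maximum likelihood estimation in group models}

Replacing $G$ by its identity component does not change the model, and we do so. Write its Lie algebra as $\fg=\fk\oplus\fp$, with $\fk$ skew-symmetric and $\fp$ symmetric. Then $\M=\exp\fp$, and $\M$ is linear if and only if $\fp$ is closed under squaring. Let $\fg_1$ be the traceless part of $\fg$. Let $G_1$, $G_{1,\CC}$ and $G_\CC$ be the connected groups with Lie algebras $\fg_1$, $\fg_{1,\CC}$ and $\fg_\CC$, and let $U$ be the group of unitary matrices in $G_{1,\CC}$.

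The Zariski closure of $\M$ in $\GL(p,\CC)$ is the smooth variety $\M_\CC=\{g^\top g:g\in G_\CC\}$; see \cite{Richardson}. Choose a maximal abelian subspace $\fa$ of $\fp\cap\fg_1$, and orthonormal coordinates in which it is diagonal. Mostow's decomposition $G_{1,\CC}=\exp(i\fk)\exp(\fp\cap\fg_1)U$ \cite{Mostow} shows that for each $g\in G_{1,\CC}$,
\begin{equation}\label{eq:takagi}
g^\top g=u^\top hu\qquad\text{for some } u\in U,\ h\in\exp\fa.
\end{equation}

We view a sample as a vector $v$ in $V=(\R^p)^n$, of dimension $N=np$. Matrices act on each observation. \emph{Their traces and determinants are taken on $V$} unless we say otherwise. On $V_\CC$ we use both the bilinear form $v^\top v'$ and the Hermitian norm $|v|$. Up to constants, the log-likelihood is
\[
\ell_v(K)=\log\det K-v^\top Kv .
\]
The tangent vectors to $\M_\CC$ at $K$ are $\xi^\top K+K\xi$ with $\xi\in\fg_\CC$, so the likelihood equations are
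\begin{equation}\label{eq:score}
v^\top K\xi v=\tr\xi\qquad\text{for all }\xi\in\fg_\CC .
\end{equation}
In particular $v^\top Kv=N$. Call $z\in V_\CC$ \emph{balanced} if $z^\top\xi z=\tr\xi$ for all $\xi\in\fg_\CC$. Then $g^\top g$ solves \eqref{eq:score} if and only if $gv$ is balanced.

We use three facts about a real sample $v$.
\begin{enumerate}
\item[(F1)] The likelihood is bounded if and only if some nonconstant homogeneous $G_1$-invariant polynomial is nonzero at $v$. In that case the closure of $G_1v$ contains a positive multiple of a balanced sample.
\item[(F2)] Every solution of \eqref{eq:score} in $\M$ is an MLE. If an MLE exists, then $G_{1,\CC}v$ is closed.
\item[(F3)] If the MLE exists and is unique, then $g\mapsto|gv|$ is proper on $G_1$. In particular, the stabilizer of $v$ in $G_1$ is compact.
\end{enumerate}
The first two are consequences of the Kempf--Ness theorem; see \cite[Theorem 2.2, Proposition 2.3 and Theorem 3.10]{AKRS}. For (F3) we may assume that $v$ is balanced. For each unit vector $X\in\fp\cap\fg_1$, the function $t\mapsto v^\top e^{tX}v$ is convex and has its only minimum at $0$. By compactness it grows at least linearly, uniformly in $X$.

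\subsection{Castling}

The next lemma extends the determinant identity of \cite[Lemma 3.1]{DGM}.

\begin{lemma}\label{lem:castling}
Castling preserves admissibility and the ML degree. A linear group model has ML degree one at every admissible sample size.
\end{lemma}

\begin{proof}
Concatenate a sample from $\PD(m,\F)\otimes\M'$ into a matrix $Y\in\F^{m\times nl}$, and put $B=I_n\otimes K_2$. In this proof, determinants are those of the real linear maps defined by the displayed matrices, extended polynomially to complex parameters. A real or complex parameter determines $(K_1,K_2)$ up to rescaling. The equation for $K_1$ says that $K_1^{-1}$ is a fixed multiple of $YBY^*$. Solutions therefore correspond to critical points, modulo scalars, of the profile likelihood
\begin{equation}\label{eq:profile}
m\log\det B-nl\log\det(YBY^*),
\end{equation}
and MLEs correspond to its maximizers. Up to a constant, \eqref{eq:profile} depends only on the row space of $Y$. Take the rows orthonormal, and let the rows of $Y'$ complete them to an orthonormal basis. Jacobi's formula for complementary minors gives $\det(YBY^*)=\det B\,\det(Y'B^{-1}Y'^*)$. Hence \eqref{eq:profile} equals
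\[
(nl-m)\log\det B^{-1}-nl\log\det(Y'B^{-1}Y'^*).
\]
As $\M'$ is closed under inversion, this is the profile likelihood of the transformed model. Passing to orthogonal complements preserves null sets, which proves the first claim.

In a linear model, $\M_\CC$ consists of the invertible elements of $\fp_\CC$. The equations say that $K^{-1}$ is the projection of the sample covariance matrix onto $\fp$, so the MLE is their only solution.
\end{proof}

If $m>nl$, the likelihood is unbounded. If $m=nl$, then \eqref{eq:profile} is constant, so $n$ is admissible only when $\M'$ consists of scalars. Thus
\begin{equation}\label{eq:room}
m<nl\quad\text{whenever $\PD(m,\F)\otimes\M'$ is nonlinear and $n$ is admissible.}
\end{equation}

\section{The generalized variance}\label{sec:variance}

Throughout Sections~\ref{sec:variance} and~\ref{sec:threshold}, $\M$ has ML degree one at the admissible sample size $n$. The solution of \eqref{eq:score} is then a rational map $\hat K$ from $V_\CC$ to $\M_\CC$. Put $P=1/\det\hat K=D^n$. For $g\in G_\CC$ we have
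\begin{equation}\label{eq:equivariance}
\hat K(gv)=g^{-\top}\hat K(v)g^{-1},\qquad P(gv)=\det(g)^2P(v),\qquad \nabla\log P(v)=2\hat K(v)v .
\end{equation}
The last identity follows by differentiating $\ell_v(\hat K(v))=-\log P(v)-N$; compare \cite[Theorem 3.1]{AGKMS}.

We bound $P$ from above and below by deforming contours of integration. Comparing the growth of the moments of a function with its critical values is an idea of Duistermaat and van der Kallen \cite{DvdK}. The deformation requires control of asymptotic critical values, as in \cite{KOS}.

\subsection{Critical values at infinity}

For $v\in V_\CC$ and $g\in G_{1,\CC}$, let $f_v(g)=v^\top g^\top gv$. Let $\nabla f_v(g)$ be the linear form $\xi\mapsto2v^\top g^\top g\xi v$ on $\fg_{1,\CC}$, and set $\kappa(v)=N|P(v)|^{1/N}$.

\begin{lemma}\label{lem:tame}
Almost every $v\in V_\CC$ has the following property. If $f_v(g_j)\to a\neq0$ and $\nabla f_v(g_j)\to0$ for a sequence $g_j\in G_{1,\CC}$, then $|a|=\kappa(v)$.
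\end{lemma}

\begin{proof}
The points with closed $G_{1,\CC}$-orbit form a constructible set, and by (F2) it contains almost all real samples. We may therefore restrict to a Zariski open set on which orbits are closed and $\hat K(v)$ is the only solution of \eqref{eq:score}.

The exceptional set is semialgebraic. Suppose that it contains a ball. By \eqref{eq:takagi} and semialgebraic choice, there are semialgebraic maps $a(v)\ne0$, $u(v,t)\in U$ and $h(v,t)\in\exp\fa$, for $v$ in the ball and $0<t<1$, such that $|a(v)|\neq\kappa(v)$ and $K=u^\top hu$ satisfies
\begin{equation}\label{eq:arc}
v^\top Kv\to a(v),\qquad v^\top K\xi v\to0\quad(\xi\in\fg_{1,\CC}),\qquad\text{as }t\to0 .
\end{equation}
We apply Puiseux's theorem with parameters \cite{Pawlucki}. After shrinking the ball and replacing $t$ by a power of $t$, each real coordinate of these maps is either zero or an integer power of $t$ times a nonvanishing function that is real analytic in $(v,t)$ up to $t=0$. Thus the bounded functions $u$ and $v^\top Kv$ are analytic up to $t=0$. Moreover $h=t^\gamma h_0$, where $\gamma=\lim(\log h/\log t)\in\fa$ is constant and $h_0$ is analytic with values in $\exp\fa$.

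Let $\partial$ be the real directional derivative in $v$ along $\delta\in V_\CC$. Then $\partial K=\xi^\top K+K\xi$, where
\[
\xi=u^{-1}\partial u+\tfrac12u^{-1}(h_0^{-1}\partial h_0)u\in\fg_{1,\CC}
\]
stays bounded as $t\to0$. In the identity $\partial(v^\top Kv)=2\delta^\top Kv+2v^\top K\xi v$, the left side is bounded and the last term tends to zero. So $Kv$ is bounded, and hence so is $huv$.

Fix $v$ and put $z(t)=h^{1/2}uv=h^{-1/2}(huv)$. The coordinates of $z(t)$ on which $\gamma$ is nonzero tend to zero, and the others converge. So $z(t)\to z$ with $\gamma z=0$ and $z^\top z=a$. Since the orbit is closed, $z=gv$ for some $g\in G_{1,\CC}$.

If $\xi\in\fg_{1,\CC}$ commutes with $\gamma$, then $z(t)^\top\xi z(t)=v^\top K(u^{-1}h_0^{-1/2}\xi h_0^{1/2}u)v$ tends to zero by \eqref{eq:arc}. If $[\gamma,\xi]=\lambda\xi$ with $\lambda\ne0$, then $\lambda z^\top\xi z=z^\top[\gamma,\xi]z=0$. Hence $\sqrt{N/a}\,z$ is balanced. It follows that $\hat K(v)=(N/a)g^\top g$ and $P(v)=(a/N)^N$, a contradiction.
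\end{proof}

Let $\omega$ be an invariant holomorphic volume form on $G_{1,\CC}$. On the real forms $U$ and $G_1$ it restricts to nonzero multiples of Haar measure.

\begin{lemma}\label{lem:contour}
Let $v$ be as in Lemma~\ref{lem:tame}. Let $C\subset G_{1,\CC}$ be a compact oriented manifold of real dimension $\dim G_1$, possibly with boundary.
\begin{enumerate}
\item[(i)] If $\partial C=\emptyset$ and $|f_v|<\kappa(v)$ on $C$, then $\bigl|\int_Cf_v^{\,j}\omega\bigr|^{1/j}\to0$ as $j\to\infty$.
\item[(ii)] If $|f_v|>\kappa(v)$ on $C$ and $|f_v|\ge R$ on $\partial C$, then $\limsup_j\bigl|\int_Cf_v^{-j}\omega\bigr|^{1/j}\le1/R$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta\ge0$ be a smooth function with compact support in $(0,\infty)\setminus\{\kappa(v)\}$. By Lemma~\ref{lem:tame}, $\nabla f_v$ is bounded away from zero where $|f_v|$ lies in this support. There, the shortest solution $\xi(g)$ of $\nabla f_v(g)(\xi)=f_v(g)$ is smooth and bounded. The vector field $\beta(|f_v(g)|)\,g\xi(g)$ is therefore complete, and $\dot f_v=\beta(|f_v|)f_v$ along its flow.

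In case (i), for any $\varepsilon>0$ and suitable $\beta$, the backward flow moves $C$ into $\{|f_v|\le\varepsilon\}$. In case (ii), the forward flow moves $C$ into $\{|f_v|\ge R\}$, and the chain swept out by $\partial C$ stays in that set. The integrands are closed forms and the new chains do not depend on $j$. Both claims follow from Stokes' theorem.
\end{proof}

\subsection{Polynomiality}

\begin{proof}[Proof of Theorem~\ref{thm:structure}(a)]
Consider the polynomials $B_j(v)=\int_Uf_v(u)^j\,du$, where $du$ has mass one. Write $\|\cdot\|$ for the maximum modulus on the unit sphere of $V_\CC$. We first bound $\|B_j\|$ from below.

By (F1) there is a nonzero real homogeneous invariant $F$ of degree $e>0$. Let $j=ek$. The inner product $\langle A,B\rangle=\pi^{-N}\int_{V_\CC}A\bar B\exp(-|v|^2)$ and the polynomial $F$ are invariant under $U$. Therefore
\[
\langle F^{2k},B_j\rangle=\langle F^{2k},(v^\top v)^j\rangle=\Delta^jF^{2k}=2^jj!\,\mathbb E\,F(x)^{2k}\ge c_1^{\,j}(j!)^2,
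\]
where $\Delta$ is the Laplacian, $x$ is a real standard normal vector and $c_1>0$. The inequality uses polar coordinates, the bound $\mathbb E|x|^{2j}\ge j!$ and Jensen's inequality on the sphere. On the other hand,
\[
|\langle F^{2k},B_j\rangle|\le\|F\|^{2k}\|B_j\|\frac{(2j+N-1)!}{(N-1)!}\le c_2^{\,j}(j!)^2\|B_j\|.
\]
So $\|B_j\|^{1/j}\ge c_1/c_2$ for all multiples $j$ of $e$.

For these $j$, the subharmonic functions $j^{-1}\log|B_j|$ are at most $\log|v|^2$ and do not tend to $-\infty$ uniformly on the unit sphere. By \cite[Theorem 4.1.9]{Hormander}, a subsequence converges in $L^1_{\mathrm{loc}}$. Hence they cannot tend to $-\infty$ on a set of positive measure. Since $|f_v|\le|v|^2$ on $U$, Lemma~\ref{lem:contour}(i) now shows that $\kappa(v)\le|v|^2$ almost everywhere. The rational function $D$ is thus locally bounded, so it is a polynomial. Its degree is $2p$ by \eqref{eq:equivariance}.
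\end{proof}

\begin{lemma}\label{lem:expansion}
Let $z$ be real and balanced. Put $\fh=\{\xi\in\fg:\xi z=0\}$ and $L=(\fg z)^\perp\subseteq V$. Then $\fh\subseteq\fk$, and
\begin{equation}\label{eq:expansion}
P(z+t\nu)=1+t^2|\nu|^2+O(t^3)\qquad\text{for all }\nu\in L.
\end{equation}
\end{lemma}

\begin{proof}
For $\xi\in\fg$ we have $|\xi^\top z|^2-|\xi z|^2=\tr[\xi,\xi^\top]=0$. So $\fh$ is closed under transposition. Its elements are traceless, and its connected group $H$ is a closed subgroup of $G_1$ that preserves $L$.

Call a real sample good if it has a unique MLE $K$ and $P=1/\det K$ there. Good samples form a $G$-invariant set of full measure. The map $(g,\nu)\mapsto g(z+\nu)$ from $G\times L$ to $V$ is a submersion at $\nu=0$, and hence for generic $\nu$. So for almost every $\nu\in L$, the sample $z+t\nu$ is good for $t=1$ and for almost all $t$. Fix such a $\nu$. By (F3), $h\mapsto|h\nu|$ is proper on $H$. Let $\nu'$ have minimal norm in $H\nu$. Properness gives $X\nu'\ne0$ for all nonzero $X\in\fh\cap\fp$.

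For $X\in\fh\cap\fp$ and $X'$ in a complement of $\fh\cap\fp$ in $\fp$, expansion in $t$ gives
\[
-\ell_{z+t\nu'}\bigl(e^Xe^{tX'}e^X\bigr)=N+t^2\bigl(|e^X\nu'|^2+\tfrac12|X'z|^2\bigr)+O(t^3).
\]
The coefficient of $t^2$ has a nondegenerate minimum at $(X,X')=(0,0)$. Subtract $N$, divide by $t^2$ and apply the implicit function theorem. For small $t\neq0$ we obtain a solution of the likelihood equations in $\M$, at which $-\ell=N+t^2|\nu'|^2+O(t^3)$. It is an MLE by (F2). Therefore
\[
P(z+t\nu)=P(z+t\nu')=1+t^2|\nu'|^2+O(t^3).
\]

Since $P$ is a polynomial, the coefficient of $t^2$ on the left is $\nu^\top Q\nu$ for a symmetric operator $Q$ on $L$ that does not depend on $\nu$. The display holds for almost all $\nu$, so $0\preceq Q\preceq I$, and then $Q\nu'=\nu'$. Invariance under $H$ gives $QX=-XQ$ on $L$ for $X\in\fh\cap\fp$. Thus $QX\nu'=-X\nu'$, which forces $X\nu'=0$ and $X=0$. Hence $\fh\subseteq\fk$ and $|\nu'|=|\nu|$. This proves \eqref{eq:expansion} for almost all $\nu$, and so for all $\nu$.
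\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}(b)]
At a real balanced sample $z$, the Hessian of $X\mapsto-\ell_z(e^X)$ is $|Xz|^2$. It is positive definite by Lemma~\ref{lem:expansion}, and $P(z)=1$. Every sample near $z$ thus has $P>0$ and a nondegenerate MLE, which is unique by convexity along geodesics. By (F1), every sample with bounded likelihood is a $G$-translate of such a sample. Conversely, $P(v)\ne0$ implies boundedness by (F1). As $D>0$ for almost all real samples, this proves the dichotomy.

It remains to show that $\hat K$ is regular on $\Omega=\{v\in V_\CC:P(v)\ne0\}$. Let $0\neq X\in\fa$. By the dichotomy and (F3), $P$ vanishes at the real points of $\ker X$, and hence on all of $\ker X$. By invariance under $e^{tX}$, it vanishes on the sum $V_{X\le0}$ of the complex eigenspaces of $X$ with nonpositive eigenvalue.

Suppose that $\hat K(v_j)\to\infty$ for generic points $v_j\to v\in\Omega$. By \eqref{eq:takagi}, write $\hat K(v_j)=\lambda_ju_j^\top e^{X_j}u_j$ with $\lambda_j\in\CC$, $u_j\in U$ and $X_j\in\fa$. Then $|\lambda_j|^N\to1/|P(v)|$ and $|X_j|\to\infty$. Pass to a subsequence with $u_j\to u$ and $X_j/|X_j|\to X$. By \eqref{eq:equivariance}, $\hat K(v_j)v_j$ is bounded. So $e^{X_j}u_jv_j$ is bounded, and $uv\in V_{X\le0}$. This gives $P(v)=P(uv)=0$, a contradiction. Thus $\hat K$ is locally bounded on $\Omega$, and hence regular. By continuity it solves \eqref{eq:score} on $\Omega$ and is the MLE at each real point of $\Omega$.
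\end{proof}

\subsection{Real roots}

\begin{proof}[Proof of Theorem~\ref{thm:structure}(c)]
Put $v_w=(Y_1,\dots,Y_{n-1},\sqrt w\,Y_n)$. As $D$ is even in $Y_n$, $D(v_w)$ is a polynomial in $w$. For $w\notin(-\infty,0]$, let $\delta(w)>0$ be the distance from $0$ to the segment $[1,w]$. With $c=\min_{g\in G_1}|gv_1|^2>0$, we have
\begin{equation}\label{eq:sector}
|f_{v_w}(g)|\ge\delta(w)|gv_1|^2\ge\delta(w)c\qquad(g\in G_1).
\end{equation}
Suppose that $P(v_{w_0})=0$ for some $w_0\notin(-\infty,0]$. Choose a small closed disc $A$ about $w_0$ on which $\kappa(v_w)<\delta(w)c$.

Let $R>c$ be a regular value of $g\mapsto|gv_1|^2$. The set $C_R=\{g\in G_1:|gv_1|^2\le R\}$ is compact by (F3). Normalize Haar measure to give it mass one, and let
\[
\psi_j(v)=\frac1j\log\Bigl|\int_{C_R}f_v(g)^{-j}\,dg\Bigr| .
\]
For $w\in A$, these functions are subharmonic and uniformly bounded above on a small ball about $v_w$. By \eqref{eq:sector} and Lemma~\ref{lem:contour}(ii), $\limsup_j\psi_j\le-\log(\delta(w)R/2)$ almost everywhere on such a ball. The sub-mean inequality and Fatou's lemma give the same bound at its center $v_w$.

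The functions $w\mapsto\psi_j(v_w)$ are subharmonic on $\CC\setminus(-\infty,0]$ and at most $-\log(\delta(w)c)$. Also $\psi_j(v_1)\to-\log c$. Fix a smoothly bounded, relatively compact domain in the slit plane that contains $1$ and has a boundary arc in $A$. Let $\theta>0$ be the harmonic measure of this arc seen from $1$. Integrating over the boundary and using Fatou's lemma again yields
\[
-\log c\le c_3-\theta\log R,
\]
where $c_3$ and $\theta$ do not depend on $R$. This fails for large $R$.
\end{proof}

\begin{example}
Take the Kronecker model with $m_1=nm_2-1$ and $n\ge m_2\ge2$. Split the vector of signed maximal minors of $[Y_1|\cdots|Y_n]$ into blocks $d_1,\dots,d_n\in\R^{m_2}$. The formula of \cite{DGM} gives $\hat K_2=\sum_id_id_i^\top$, and $\det\hat\Sigma_1$ is a constant multiple of $(\det\hat K_2)^n$, with ordinary matrix determinants. Hence $D$ is a constant multiple of $\det(\sum_id_id_i^\top)$, a polynomial of degree $2m_1m_2$. Scaling $Y_n$ by $\sqrt w$ turns it into $w^{m_2^2-1}(\alpha w+\beta)$ with $\alpha,\beta\ge0$. The root at $w=0$ says that $n-1$ observations never suffice.
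\end{example}

\section{Sample sizes above the threshold}\label{sec:threshold}

For a balanced sample $z$, define the bilinear form $J_z(X,X')=(Xz)^\top(X'z)$ on $\fp_\CC$. For real $z$ this is the observed information in the coordinates $K=e^X$, and the expected information is $\tr(XX')$, up to a common factor. We compute $\det J_z$ in a basis of $\fp$ that is orthonormal for the latter form.

\begin{proof}[Proof of Theorem~\ref{thm:structure}(d)]
Let $Z_\CC=\{z\in\Omega:\hat K(z)=I\}$. It lies in $\{P=1\}$, so it is a closed subvariety of $V_\CC$. Its points are balanced, and its real points form the compact set $Z$ of all real balanced samples. We must show that $\det J_z$ is constant on $Z$.

By \eqref{eq:equivariance}, the differential of $\hat K$ at $z\in Z_\CC$ sends $Xz$ to $-2X$ for $X\in\fp_\CC$. So $Z_\CC$ is smooth, and $V_\CC=T_zZ_\CC\oplus\fp_\CC z$ with $\dim\fp_\CC z=\dim\fp_\CC$. Differentiating the balance equations shows that the two summands are orthogonal for the bilinear form. Hence $\det J_z\ne0$ on all of $Z_\CC$.

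We claim that every critical point of $|z|^2$ on $Z_\CC$ is real. Let $z=a+ib$ be critical, with $a,b$ real. Then $\bar z=Xz$ for some $X=X_1+iX_2$ with $X_1,X_2\in\fp$. For $\xi\in\fk$,
\[
-2i\,b^\top\xi a=\bar z^\top\xi z=\tfrac12z^\top[X,\xi]z=0 .
\]
The imaginary part of the balance equations gives $b^\top\xi a=0$ for $\xi\in\fp$ as well. So $b\perp\fg a$. The equation $\bar z=Xz$ reads
\[
X_1a-X_2b=a,\qquad X_1b+X_2a=-b .
\]
Pair the first equation with $X_2b$ and the second with $X_2a$, and subtract. This gives $|X_2a|^2+|X_2b|^2=b^\top[X_2,X_1]a=0$. Thus $X_0=X_1-I\in\fp$ satisfies $X_0a=0$ and $X_0b=-2b$, and $\tr X_0=z^\top X_0z=2|b|^2$. As $t\to\infty$ we have $e^{tX_0}z\to a$, while $P(e^{tX_0}z)=e^{4t|b|^2}$. Since $P$ is a polynomial, $b=0$. This proves the claim.

On $Z_\CC$, the proper function $|z|^2=N+2|b|^2$ therefore has no critical points outside its minimum set $Z$. Its gradient flow moves any loop into an arbitrarily small neighborhood of $Z$, where $\operatorname{Re}\det J_z>0$. So $\det J_z$ has winding number zero along every loop. A nowhere vanishing regular function with this property is locally constant. Otherwise it would be nonconstant on some algebraic curve, and it would wind around a zero at infinity of that curve.

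Finally, for $v\in\Omega$ choose $g\in G_\CC$ with $g^\top g=\hat K(v)$. The number $\det J_{gv}$ does not depend on $g$, because conjugation by a complex orthogonal element of $G_\CC$ preserves the trace form on $\fp_\CC$. It is a locally constant function on the connected set $\Omega$, so it is constant.
\end{proof}

One spare observation turns this constancy into linearity of the model.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Suppose that some sample of size less than $n$ has bounded likelihood. Pad it with zeros to size $n$. By (F1) and Theorem~\ref{thm:structure}(b), a translate of it is a balanced sample $z=(Y_1,\dots,Y_{n-1},0)$. In this proof, traces of matrices are taken on $\R^p$, and $\fp^\perp$ is the orthogonal complement of $\fp$ among symmetric matrices. For symmetric $S$, put $J_S(X,X')=\tr(SXX')$. For $S_0=\sum_iY_iY_i^\top$, the form $J_{S_0}=J_z$ is positive definite.

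For symmetric $S$ near $S_0$, the implicit function theorem gives a solution $K(S)\in\M$ near $I$ of the likelihood equations with sum of squares matrix $S$. Define
\[
C(S)=K(S)^{1/2}SK(S)^{1/2},\qquad\phi(S)=\log\det J_S,\qquad\Phi=\phi\circ C .
\]
In the Kronecker model, $C(S)/n$ is the core of \cite{HMZ}. The map $C$ takes values in the affine space $S_0+\fp^\perp$ and is the identity on it. Applying Theorem~\ref{thm:structure}(d) to $(Y_1,\dots,Y_{n-1},\sqrt t\,y)$ shows that
\begin{equation}\label{eq:rankone}
\Phi(S_0+tyy^\top)=\Phi(S_0)\qquad\text{for all $y\in\R^p$ and small $t\ge0$.}
\end{equation}

All derivatives below are taken at $S_0$. The matrices $yy^\top$ span the symmetric matrices, so $d\Phi=0$. Hence $d\phi$ vanishes on $\fp^\perp$. The second derivative of $C$ takes values in $\fp^\perp$, so the chain rule gives
\[
d^2\Phi(T,T)=d^2\phi\bigl(dC(T),dC(T)\bigr)=-\bigl\|J_{S_0}^{-1/2}J_{dC(T)}J_{S_0}^{-1/2}\bigr\|_F^2 .
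\]
By \eqref{eq:rankone}, the linear map $T\mapsto J_{dC(T)}$ vanishes at every $yy^\top$, so it is zero. For $T\in\fp^\perp$ we have $dC(T)=T$, and therefore $\tr(TX^2)=0$ for all $X\in\fp$. Thus $\fp$ is closed under squaring and $\M$ is linear, contrary to assumption.
\end{proof}

\section{Irreducible models and tensor normal models}\label{sec:classification}

We now show that ML degree one forces a simple factor of the group to be large compared with the sample. In an irreducible model, that factor can be made smaller by castling.

\subsection{A bound on the index}

Let $\fs$ be a noncompact simple ideal of $\fg$. The \emph{index} \cite{AVE} of an $\fs$-module $E$ is
\[
\iota_\fs(E)=\frac{\tr_E(X^2)}{\tr_\fs\bigl((\ad X)^2\bigr)},\qquad 0\ne X\in\fs\cap\fp .
\]
It does not depend on $X$ and is additive in $E$. The module $\F^m$ of $\mathfrak{sl}(m,\F)$ has index $1/(2m)$ for each $\F$.

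\begin{proposition}\label{prop:index}
If a nonlinear group model has ML degree one at an admissible sample size $n\ge2$, then $\iota_\fs(V)<1$ for some noncompact simple ideal $\fs$ of $\fg$.
\end{proposition}

\begin{proof}
Let $\Pi$ be the orthogonal projection of $V$ onto the last observation. It commutes with $\fg$. Choose $z\in Z$ minimizing $|\Pi z|^2$. The minimum is positive by Theorem~\ref{thm:threshold}. The normal space of $Z$ at $z$ is $\fp z$, so there is $\gamma\in\fp$ such that $\Gamma=\Pi+\gamma$ annihilates $z$. For $z'\in Z$ we have $z'^\top\Gamma z'=|\Pi z'|^2+\tr\gamma$. Hence $\tr\gamma=-|\Pi z|^2<0$, and $z'^\top\Gamma z'\ge0$ on $Z$. In particular, $\Gamma$ is positive semidefinite on $L=(\fg z)^\perp\subseteq T_zZ$. Since $\Gamma\xi z=[\gamma,\xi]z$, the symmetric operator $\Gamma$ preserves $\fg z$ and $L$.

We claim that its eigenvalues on $L$ are at most one. Let $\Gamma\nu=\lambda\nu$ with $\nu\in L$ and $|\nu|=1$. By \eqref{eq:equivariance} and \eqref{eq:expansion},
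\[
\Psi(s):=\log P\bigl(e^{s\Pi/2}(z+\varepsilon\nu)\bigr)=-s\tr\gamma+\varepsilon^2e^{\lambda s}+O(\varepsilon^3),
\]
with a remainder analytic in $(s,\varepsilon)$. By Theorem~\ref{thm:structure}(c), $\Psi$ is the sum of an affine function and terms $\log(1+\alpha e^s)$ with $\alpha>0$. For each such term, the third derivative is bounded in absolute value by the second. Hence $|\Psi'''(0)|\le\Psi''(0)$. Letting $\varepsilon\to0$ gives $\lambda^3\le\lambda^2$, as claimed.

So $\Gamma^2-\Gamma$ has nonpositive trace on $L$. On $\fg z\cong\fg/\fh$, the operator $\Gamma$ acts as $\ad\gamma$. Moreover $[\gamma,\fh]\subseteq\fh\cap\fp=0$ by Lemma~\ref{lem:expansion}, and $\ad\gamma$ is traceless. Therefore
\[
\tr_\fg\bigl((\ad\gamma)^2\bigr)\;\ge\;\tr(\Gamma^2-\Gamma)\;=\;\tr\gamma^2-\Bigl(1-\frac2n\Bigr)\tr\gamma\;\ge\;\tr\gamma^2 .
\]
Decompose $\gamma$ into its central part and its components $\gamma_\fs$ in the noncompact simple ideals. These are orthogonal for both trace forms. The central part is nonzero because $\tr\gamma\ne0$. Hence $\sum_\fs\tr_\fs((\ad\gamma_\fs)^2)>\sum_\fs\tr\gamma_\fs^2$, and some index is less than one.
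\end{proof}

\subsection{Irreducible models}

Let $\M$ be irreducible. Replacing $\fg$ by $\fp+[\fp,\fp]$ does not change $\M$, so we may assume that $\fg_1$ is a sum of noncompact simple ideals. Let $\fs$ be one of them. As an $\fs$-module, $\R^p$ is a sum of $l$ copies of an irreducible real module $E$. Write $E=\F^m$, where $\F$ is its division algebra of endomorphisms. Then $\R^p=\F^{m\times l}$, the ideal $\fs\subseteq\mathfrak{sl}(m,\F)$ acts from the left, and the other ideals act $\F$-linearly from the right. Other simple ideals are present if and only if $l\ge2$.

We use the following part of the table in \cite{AVE}. Up to automorphisms, an irreducible module of a complex simple Lie algebra that has index less than $1/2$ and is not orthogonal is one of those below. The invariants and generic stabilizers quoted in the next proof can be found in \cite{SK}.

\begin{center}
\renewcommand{\arraystretch}{1.2}
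\begin{tabular}{|lc|lc|}
\hline
Symplectic & Index & Not self-dual & Index\\
\hline
$\mathfrak{sp}(m)$ on $\CC^m$ & $1/(m+2)$ & $\mathfrak{sl}(m)$ on $\CC^m$, $m\ge3$ & $1/(2m)$\\
$\mathfrak{so}(11)$ on $\CC^{32}$ & $4/9$ & $\mathfrak{sl}(r)$ on $\Lambda^2\CC^r$, $r\ge5$ & $(r-2)/(2r)$\\
$\mathfrak{so}(12)$ on $\CC^{32}$ & $2/5$ & $\mathfrak{so}(10)$ on $\CC^{16}$ & $1/4$\\
$\mathfrak e_7$ on $\CC^{56}$ & $1/3$ & $\mathfrak e_6$ on $\CC^{27}$ & $1/4$\\
\hline
\end{tabular}
\end{center}

\begin{lemma}\label{lem:typeA}
Let $\M$ be irreducible and nonlinear, with ML degree one at an admissible $n\ge2$. If $\iota_\fs(V)<1$, then $\fs=\mathfrak{sl}(m,\F)$.
\end{lemma}

\begin{proof}
Theorems~\ref{thm:threshold} and~\ref{thm:structure}(b), with (F1) and (F3), give two constraints.
\begin{enumerate}
\item[(C1)] There is no nonconstant $G_1$-invariant polynomial in fewer than $n$ observations.
\item[(C2)] A sample of size $n$ with bounded likelihood has compact stabilizer in $G_1$.
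\end{enumerate}
The hypothesis says that $nl\,\iota_\fs(E)<1$, so $\iota_\fs(E)<1/2$. The inclusion $\fs\subseteq\mathfrak{sl}(m,\F)$ gives $\iota_\fs(E)\ge1/(2m)$, and hence $l<m$.

We attach to $E$ a complex irreducible module $A$. If $\fs_\CC$ is simple, then $E_\CC$ is $A$ or $A\oplus\bar A$, and $\iota_\fs(E)$ is $\iota(A)$ or $2\iota(A)$. Otherwise $\fs$ is itself complex, and $E_\CC$ has a constituent $A\otimes\bar B$. If $A$ and $B$ were both nontrivial, the index would be at least
$\frac14\bigl(\frac{\dim B}{\dim A}+\frac{\dim A}{\dim B}\bigr)\ge\frac12$. So in this case we can take $E=A$, with the same index. Assume now that $\fs\ne\mathfrak{sl}(m,\F)$.

\emph{Case 1: $E$ is self-dual.} Then $\fs$ preserves a nondegenerate symmetric, alternating, Hermitian or skew-Hermitian form on $\F^m$. Regard an observation as a map $\F^l\to\F^m$ and pull back the real part of the form. The determinant of this real bilinear form is a $G_1$-invariant polynomial. If the form on $\F^m$ has an orthogonal basis, then this invariant is nonzero because $l<m$, which contradicts (C1). So the form is alternating and $\F$ is $\R$ or $\CC$.

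Thus $A$ is in the left column of the table. The last three entries have index at least $1/3$, which forces $l=1$. Each has a quartic invariant, again contradicting (C1). So $\fs=\mathfrak{sp}(m,\F)$ with $m\ge4$ even, and $nl<m+2$ gives $2l\le m$.

Consider samples with $Y_3=\dots=Y_n=0$, viewed as maps $v:\F^{2l}\to\F^m$. If the pulled-back symplectic form is nondegenerate, then the likelihood is bounded by (F1). For $2l<m$, the stabilizer contains $\operatorname{Sp}(m-2l,\F)$, which contradicts (C2). For $2l=m$ we have $l\ge2$, so there is another noncompact simple ideal. Let $X$ be the diagonal generator of a copy of $\mathfrak{sl}(2,\R)$ in it. On $\F^l$ it is diagonalizable, with a real spectrum that is symmetric about zero. It therefore preserves a symplectic form on $\F^l\oplus\F^l$. Take $v$ to be an isometry for this form. Then $(vXv^{-1},X)\in\fg_1$ generates a noncompact subgroup of the stabilizer, which contradicts (C2).

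\emph{Case 2: $E$ is not self-dual.} Then $A$ is in the right column. The first entry gives only the algebras $\mathfrak{sl}(m,\F)$, which we have excluded, and the special unitary algebras, for which $E$ is self-dual. The other entries have index at least $1/4$. For them $l=1$ and $n\le3$, and $E$ is a real form of $A$ or, if $\fs$ is complex, $A$ itself. By (C1), the cubic invariant excludes $\mathfrak e_6$ and the Pfaffian excludes even $r$.

Let $E=\Lambda^2\F^r$ with $r$ odd. Two copies of this module have no nonconstant invariant, so admissibility forces $n=3$. The index bound then gives $r=5$. The sample
\[
Y_1=e_1\wedge e_2+\sqrt2\,e_4\wedge e_5,\qquad Y_2=e_2\wedge e_3,\qquad Y_3=e_1\wedge e_3
\]
satisfies $\sum_iY_iY_i^*=2I_5$ when written as skew-symmetric matrices. So it is a multiple of a balanced sample. It is fixed by $\diag(1,1,1,t,t^{-1})$, which contradicts (C2).

Finally, let $A$ be a half-spin module of $\mathfrak{so}(10)$. Two copies of $A$ have a quartic invariant, so $n=2$ by (C1). Their generic stabilizer has Lie algebra $\fg_2$. By (C2), $\fs$ is not complex and contains the compact form of $\fg_2$. The real forms with a real half-spin module are $\mathfrak{so}(5,5)$ and $\mathfrak{so}(9,1)$. The maximal compact subalgebra $\mathfrak{so}(5)\oplus\mathfrak{so}(5)$ of the first does not contain $\fg_2$. For the second, $\fp$ is spanned by $I$ and nine anticommuting symmetric involutions. The model is then linear, a contradiction.
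\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:irreducible}]
Sufficiency is Lemma~\ref{lem:castling}. For necessity we use induction on $N$. If $\M$ is linear, there is nothing to prove. Otherwise Proposition~\ref{prop:index} and Lemma~\ref{lem:typeA} give $\M=\PD(m,\F)\otimes\M'$ with $nl<2m$. Together with \eqref{eq:room}, this yields $0<nl-m<m$. So the transform \eqref{eq:castling} decreases $N$. By Lemma~\ref{lem:castling}, it preserves admissibility and ML degree one.

Since $\M$ is irreducible, $\M'$ preserves no proper nonzero $\F$-subspace of $\F^l$. The transformed model is therefore irreducible if $nl-m\ge2$, and a sum of isomorphic irreducible models if $nl-m=1$. In both cases it is identified with an irreducible model at a sample size of at least two, and the induction hypothesis applies.
\end{proof}

\subsection{Tensor normal models}

\begin{proof}[Proof of Theorem~\ref{thm:tensor}]
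Sufficiency is again Lemma~\ref{lem:castling}. For necessity, apply moves that decrease a factor for as long as possible, and delete factors of size one. Suppose that $r\ge2$ factors $2\le m_1\le\dots\le m_r$ remain. The model is then nonlinear. By \eqref{eq:room} all moves are available, and since none decreases a factor,
\[
2m_i\le n\prod_{j\ne i}m_j\qquad\text{for all }i.
\]
So all indices are at least one. For $n\ge2$ this contradicts Proposition~\ref{prop:index}.

Let $n=1$, and put $a=m_1$, $b=m_{r-1}$, $c=m_r$ and $M=m_1\cdots m_{r-1}$. Then $c\le M/2$ and $r\ge3$. If $g\in G_\CC$ fixes a real balanced sample, then $g^\top g=I$ by \eqref{eq:equivariance} and Theorem~\ref{thm:structure}(b). We construct a sample that violates this. View a sample as a $c\times M$ matrix $z$ with columns indexed by $x=(x_1,\dots,x_{r-1})$, where $0\le x_i<m_i$. It is a multiple of a balanced sample if its rows are orthonormal and the projection $z^\top z$ has a scalar partial trace on each of the first $r-1$ factors.

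If $b=2$, let $\bar x$ be the complement of the binary word $x$. Take as rows $c$ of the $M/2$ orthonormal vectors $(e_x\pm e_{\bar x})/\sqrt2$ with $(x_1,x_2)=(0,1)$. Each has scalar partial traces. The sample is fixed by $\diag(t,t^{-1})$ acting on both of the first two factors, a contradiction.

Let $b\ge3$. Put $s(x)=\sum_ix_i\bmod b$ and $B_s=\{x:s(x)=s\}$. Distinct elements of $B_s$ differ in at least two coordinates. For $s\in\mathbb Z/b$, let $\delta_s$ be the fractional part of $sc/b$ minus its average over $s$. Then $|\delta_s|<1/2$ and $\sum_s\delta_s=0$. The numbers $c_s=c/b+\delta_{s-1}-\delta_s$ lie in $\{\lfloor c/b\rfloor,\lceil c/b\rceil\}$ and have sum $c$. Define
\[
\eta(x)=\delta_{s(x)-1}\mathbf 1_{\{x_1>0\}}-\delta_{s(x)}\mathbf 1_{\{x_1<a-1\}},\qquad
y(x)=\frac cM+\frac{ab}{M(a-1)}\,\eta(x).
\]
The sum of $\eta$ over $x_1$ telescopes to zero, and its sum over $x_{r-1}$ is also zero. So all one-way marginals of $y$ are uniform. Each value of $x_1$ occurs $M/(ab)$ times in $B_s$, so $\sum_{x\in B_s}y(x)=c_s$.

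If $x_1\in\{0,a-1\}$, then $|\eta(x)|<1/2$. Otherwise $a\ge3$ and $\eta(x)=c_{s(x)}-c/b$. Since $c\ge b$, in both cases $-c/(2b)\le\eta(x)\le(a-1)/2$. With $c\le M/2$ and $ab\le M$, this gives $0\le y\le1$.

By the Schur--Horn theorem \cite{Horn}, a vector with entries in $[0,1]$ and integer sum is the diagonal of a real orthogonal projection. Choose such a projection of rank $c_s$ on $\R^{B_s}$ with diagonal $y|_{B_s}$. Let the rows of $z$ be orthonormal bases of their images. The partial traces of $z^\top z$ are diagonal, because no two elements of $B_s$ differ in exactly one coordinate. They are scalar because $y$ has uniform marginals.

Put $\zeta=\exp(2\pi\sqrt{-1}/b)$. Let $g$ multiply column $x$ by $\prod_i\zeta^{x_i}$, and multiply each row supported on $B_s$ by $\zeta^{-s}$. Then $g\in G_\CC$ fixes $z$. But $g^\top g=g^2\ne I$ because $\zeta^2\ne1$. This contradiction completes the proof.
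\end{proof}

\section{Conclusion and Open Questions}

At admissible sample sizes, a nonlinear group model can have ML degree one only at its existence threshold. For irreducible models with $n\ge2$, and for tensor normal models with any $n$, every case of ML degree one is explained by repeated castling, the operation behind the formula of \cite{DGM}.

Two classification problems remain open. For general irreducible models with $n=1$, Proposition~\ref{prop:index} is not available. For reducible models, Theorems~\ref{thm:threshold} and~\ref{thm:structure} and Proposition~\ref{prop:index} still apply. However, the factor of small index may act on one part of the data through its standard module and on another part through the dual, and then it cannot be castled.

Our hypothesis throughout is ML degree one. For $n\ge p$ this is equivalent to rationality of the MLE \cite[Proposition 2.10]{AGKMS}. For smaller $n$, we have not excluded that the MLE is rational while further complex solutions lie on another component of the likelihood correspondence.

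Finally, in a Lorentz model $D$ is, up to powers, a Clifford quartic form. Such forms satisfy local functional equations even when they are not invariants of a prehomogeneous space \cite{KS}. This suggests a strengthening of Theorem~\ref{thm:structure}(d). In every group model of ML degree one, is the marginal likelihood under the invariant prior, when finite, a constant multiple of the maximized likelihood?

\begin{thebibliography}{ADMV24}

\bibitem[ADMV24]{ADMV}
C.~Am\'endola, R.~A. Dinu, M.~Micha{\l}ek and M.~Vodi\v{c}ka, \emph{On the maximum likelihood degree for Gaussian graphical models}, arXiv:2410.07007.

\bibitem[AGK$^+$23]{AGKMS}
C.~Am\'endola, L.~Gustafsson, K.~Kohn, O.~Marigliano and A.~Seigal, \emph{Differential equations for Gaussian statistical models with rational maximum likelihood estimator}, arXiv:2304.12054.

\bibitem[AKRS21]{AKRS}
C.~Am\'endola, K.~Kohn, P.~Reichenbach and A.~Seigal, \emph{Invariant theory and scaling algorithms for maximum likelihood estimation}, SIAM J. Appl. Algebra Geom. 5 (2021), 304--337.

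\bibitem[AVE67]{AVE}
E.~M. Andreev, \`E.~B. Vinberg and A.~G. \`Elashvili, \emph{Orbits of highest dimension of semisimple linear Lie groups}, Funkcional. Anal. i Prilo\v{z}en. 1 (1967), no.~4, 3--7.

\bibitem[DGM24]{DGM}
M.~Drton, A.~Grosdos and A.~McCormack, \emph{Rational maximum likelihood estimators of Kronecker covariance matrices}, Algebr. Stat. 15 (2024), 145--164.

\bibitem[DKH21]{DKH}
M.~Drton, S.~Kuriki and P.~Hoff, \emph{Existence and uniqueness of the Kronecker covariance MLE}, Ann. Statist. 49 (2021), 2721--2754.

\bibitem[DM21]{DM}
H.~Derksen and V.~Makam, \emph{Maximum likelihood estimation for matrix normal models via quiver representations}, SIAM J. Appl. Algebra Geom. 5 (2021), 338--365.

\bibitem[DMW22]{DMW}
H.~Derksen, V.~Makam and M.~Walter, \emph{Maximum likelihood estimation for tensor normal models via castling transforms}, Forum Math. Sigma 10 (2022), e50.

\bibitem[DvdK98]{DvdK}
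J.~J. Duistermaat and W.~van der Kallen, \emph{Constant terms in powers of a Laurent polynomial}, Indag. Math. 9 (1998), 221--231.

\bibitem[HMZ23]{HMZ}
P.~Hoff, A.~McCormack and A.~R. Zhang, \emph{Core shrinkage covariance estimation for matrix-variate data}, J. R. Stat. Soc. Ser. B 85 (2023), 1659--1679.

\bibitem[Hor54]{Horn}
A.~Horn, \emph{Doubly stochastic matrices and the diagonal of a rotation matrix}, Amer. J. Math. 76 (1954), 620--630.

\bibitem[H\"or90]{Hormander}
L.~H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.

\bibitem[Jen88]{Jensen}
S.~T. Jensen, \emph{Covariance hypotheses which are linear in both the covariance and the inverse covariance}, Ann. Statist. 16 (1988), 302--322.

\bibitem[KOS00]{KOS}
K.~Kurdyka, P.~Orro and S.~Simon, \emph{Semialgebraic Sard theorem for generalized critical values}, J. Differential Geom. 56 (2000), 67--92.

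\bibitem[KS13]{KS}
T.~Kogiso and F.~Sato, \emph{Clifford quartic forms and local functional equations of non-prehomogeneous type}, arXiv:1308.4535.

\bibitem[Mos55]{Mostow}
G.~D. Mostow, \emph{Some new decomposition theorems for semi-simple groups}, Mem. Amer. Math. Soc. 14 (1955), 31--54.

\bibitem[Paw84]{Pawlucki}
W.~Paw{\l}ucki, \emph{Le th\'eor\`eme de Puiseux pour une application sous-analytique}, Bull. Polish Acad. Sci. Math. 32 (1984), 555--560.

\bibitem[Ric82]{Richardson}
R.~W. Richardson, \emph{Orbits, invariants, and representations associated to involutions of reductive groups}, Invent. Math. 66 (1982), 287--312.

\bibitem[SK77]{SK}
M.~Sato and T.~Kimura, \emph{A classification of irreducible prehomogeneous vector spaces and their relative invariants}, Nagoya Math. J. 65 (1977), 1--155.

\end{thebibliography}

\end{document}
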